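# Learning from Synthetic Data: The Exact Price of Moving the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\alpha$ of each new batch of data comes from the learner's previous model, the sample mean keeps its $O(1/t)$ variance only while $\alpha<1/2$. Amin, Bie, Kong, Syed and Vassilvitskii identified this phase transition and showed that reweighting the generations can help. We determine exactly how far reweighting can move the transition when $\alpha$ is unknown.

Keeping the $1/t$ rate for all $\alpha\le a$ forces the variance on clean data up by a factor $R^*(a)$. We compute this factor in closed form, with matching upper and lower bounds for every $a\in(1/2,1)$. It grows like $(1-a)^{-1/2}$, so no weighting scheme keeps the rate for all $\alpha<1$. For nonnegative weights we obtain a second exact formula, which grows like $(1-a)^{-1}$. Finally, if contamination may depend on direction and guarantees must be dimension-free, then $R^*(a)$ is the optimal factor among all estimators, including nonlinear and randomized ones.

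## 1 Introduction

A deployed model writes part of the corpus on which its successor is trained. Amin et al. (2026) study this loop for mean estimation. Each round brings a batch in which an unmarked fraction $\alpha$ is centered at the previous estimate. They show that averaging all the data, which is empirical risk minimization (ERM), has variance of order $1/t$ for $\alpha<1/2$ and of order $t^{-2(1-\alpha)}$ for $\alpha>1/2$. They also give weights, depending on $\alpha$, that improve on the average when $\alpha$ is near $1$.

A learner who knows $\alpha<1$ can subtract the synthetic contribution and restore the $1/t$ rate. We therefore consider a learner facing three requirements:

- **Unknown contamination.** Only an upper bound $a$ on $\alpha$ is available.
- **Deployment.** The estimate that is evaluated in each round is the one that contaminates the next batch.
- **Efficiency.** If the data turn out to be clean, the learner should lose as little as possible relative to ERM.

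We ask how much clean-data efficiency must be given up to keep the $1/t$ rate throughout $[0,a]$.

### 1.1 Our Contributions

**Efficient schemes.** A weighting scheme that asymptotically matches ERM on clean data cannot improve ERM's exponent $2(1-\alpha)$ at any $\alpha>1/2$ (Theorem 1).

**The exact trade-off.** Our main result (Theorem 3) covers all weighting schemes, with arbitrary signs and arbitrary dependence on time. The optimal inflation of the clean-data variance is given parametrically, for $\theta\in(0,\pi)$, by

$$
a=\frac{\sin\theta-\theta\cos\theta}{2(\theta-\sin\theta)},\qquad
R^*(a)=\pi\,\frac{(2+\cos\theta)\sin\theta-\theta(1+2\cos\theta)}{(\sin\theta-\theta\cos\theta)^2}. \tag{1}
$$

We also find the optimal factor $R^+(a)$ for weights in the probability simplex (Theorem 2). Negative weights help by an unbounded factor.

| $a$ | Rate of ERM at $\alpha=a$ | $R^+(a)$ | $R^*(a)$ |
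|---|---|---|---|
| $1/(\pi-2)\approx0.876$ | $\approx t^{-0.25}$ | $\approx2.11$ | $\pi(4-\pi)/2\approx1.35$ |
| $0.99$ | $t^{-0.02}$ | $\approx22.5$ | $\approx4.25$ |
| $a\to1$ | $t^{-2(1-a)}$ | $\sim\frac{2}{9(1-a)}$ | $\sim\frac{3\pi}{10\sqrt{5(1-a)}}$ |

**Arbitrary estimators.** A nonlinear learner could try to estimate the contamination and adapt to it. This does not help in high dimension when different directions can be contaminated at different rates. In that setting, (1) is the exact trade-off among all estimators (Theorem 4).

### 1.2 Related work

**Synthetic data.** Shumailov et al. (2024) described model collapse, and Dey and Donoho (2024) raised the question of optimizing weights across generations. Our model is that of Amin et al. (2026). Turgeman and Tirer (2026) give sharp rates for the pooled Gaussian mean, including the logarithmic factor at $\alpha=1/2$. Wang, Niu and Li (2026) prove upper bounds with a similar transition for general learners on pooled data.

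He, Xu and Cheng (2025) and Garg, Bhattacharya and Sur (2025) optimize weights when real and synthetic examples can be told apart. Kanabar and Gastpar (2026) prove minimax bounds for discrete distributions with known mixing fractions. To our knowledge, no earlier lower bound covers all weighting schemes under an unknown contamination rate.

**Stochastic approximation.** Our problem is a Robbins–Monro problem with unknown slope $1-\alpha$, and the threshold $1/2$ for step sizes $1/t$ is classical (Chung, 1954). Ge et al. (2019) show that every step-size sequence for SGD on least squares can be suboptimal infinitely often, by a factor nearly linear in the condition number. Lai and Robbins (1979, 1981) show in one dimension that estimating the slope recovers the optimal limiting distribution. Our lower bounds do not apply to such data-dependent procedures in a fixed dimension.

**Control and potential theory.** The square-root gain from negative weights is analogous to acceleration by momentum. Conformal maps for uncertain gains go back to Tannenbaum (1980), and Wu et al. (2024) connect them to the heavy-ball method. Mohammadi, Razaviyayn and Jovanović (2022) bound the trade-off between speed and noise for two-step momentum methods. We allow unbounded memory and time variation, and obtain the exact constant.

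Our Lemma 2 is a quadrature inequality in the sense of Sakai (1982), proved with a device familiar from obstacle problems. Hiding a random direction in high dimension is an idea from oracle lower bounds (Nemirovski and Yudin, 1983; see also Celentano, Montanari and Wu, 2020).

## 2 Weighting Schemes

### 2.1 Setup

Let $U_1,U_2,\dots$ be uncorrelated random vectors with mean $0$ and covariance $\Sigma$. A *scheme* $w$ is a sequence of deterministic vectors $w^t\in\mathbb R^t$, each with entries summing to $1$. It may depend on $a$ but not on $\alpha$. It generates the process

$$
X_1=\mu+U_1,\qquad X_t=\alpha Y_{t-1}+(1-\alpha)\mu+U_t\quad(t\ge2),\qquad Y_t=\sum_{s=1}^t w^t_sX_s .
$$

Write $x_t=X_t-\mu$ and $e_t=Y_t-\mu$, with $e_0=0$. Then

$$
x_t=\alpha e_{t-1}+U_t,\qquad e_t=\sum_{s\le t}w^t_sx_s. \tag{2}
$$

Let $N$ be the strictly lower triangular matrix with $N_{t+1,s}=w^t_s$ for $s\le t$. By (2), the coefficient of $U_s$ in $e_t$ is $[N(I-\alpha N)^{-1}]_{t+1,s}$, a polynomial in $\alpha$. Hence $Y_t$ is unbiased and $\operatorname{Var}(Y_t)=v_t(\alpha)\Sigma$, where $v_t(\alpha)$ is the sum of the squares of these coefficients.

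Let $p_t(\alpha)$ be the coefficient of $U_1$ in $e_t$. Then

$$
v_t(0)=\|w^t\|_2^2,\qquad p_t(\alpha)^2\le v_t(\alpha),\qquad p_t(1)=1. \tag{3}
$$

The last identity follows by induction, since the weights sum to $1$.

The *price* of a scheme is

$$
R(w)=\limsup_{t\to\infty}\,t\,v_t(0)\ge1 .
$$

The scheme *tolerates* $a$ if $\sup_t\sup_{\alpha\in[0,a]}t\,v_t(\alpha)<\infty$. Uniform weighting has price $1$ and tolerates exactly the values $a<1/2$.

**Problem Statement.** For $a\in(1/2,1)$, find the infimum of the prices of schemes that tolerate $a$.

### 2.2 Efficient Schemes

Price $1$ forces the weights to be close to uniform in $\ell_2$. The slowly decaying solution of the uniform recursion survives such a perturbation, which gives our first result. The proof is in Appendix B.1.

**Theorem 1.** *If $R(w)=1$, then $v_t(\alpha)\ge t^{-2(1-\alpha)-o(1)}$ for every $\alpha\in(1/2,1]$.*

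### 2.3 Nonnegative Weights

To tolerate more contamination, a scheme must forget its early errors faster. With nonnegative weights this requires favoring recent data. The optimal profile gives round $s$ a weight proportional to $(1-q\sqrt{t/s})_+$, so it discards the oldest $q^2$ fraction of the data.

**Theorem 2.** *For $a\in(1/2,1)$, let $q\in(0,1)$ be the unique solution of $a=\frac{(1-q)^2}{2(1-q+q\log q)}$. The infimum of the prices of nonnegative schemes that tolerate $a$ is*

$$
R^+(a)=\frac{1-q/a}{(1-q)^2}.
$$

The proof is in Appendix B.2. It relies on the fact that errors cannot cancel when all weights are nonnegative.

### 2.4 Signed Weights

Negative weights can cancel an early error against its later copies. The next theorem says exactly how much this achieves. The first equation in (1) is a bijection from $(0,\pi)$ to $(1/2,1)$ by Lemma 4, so $R^*$ is well defined.

**Theorem 3.** *Let $a\in(1/2,1)$.*

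*(i) For every $R>R^*(a)$, some scheme tolerates $a$ and has $v_t(0)\le R/t$ for all $t$.*

*(ii) Let $\gamma\in(0,1]$. If $v_t(\alpha)=O(t^{-\gamma})$ for each $\alpha\in[0,a]$, with a constant that may depend on $\alpha$, then $R(w)\ge\gamma R^*(a)$.*

*In particular, the infimum of the prices of schemes that tolerate $a$ is $R^*(a)$.*

As $\theta\to0$, Taylor expansion of (1) gives $1-a\sim\theta^2/20$ and $R^*\sim3\pi/(5\theta)$. Thus $R^*(a)\to\infty$ as $a\to1$.

**Corollary 1.** *If a scheme has variance $O(1/t)$ on clean data, then for every $\gamma>0$ there is an $\alpha<1$ at which its variance is not $O(t^{-\gamma})$.*

The construction for part (i) is in Appendix A.3. For part (ii), we treat $\alpha$ as a complex variable. The polynomial $p_t$ equals $1$ at $\alpha=1$ but must be small on $[0,a]$. We show that the clean-data variance limits its growth in the complex plane, and that limited growth restricts how sharply it can drop.

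Let $\lambda$ be a complex random variable with a smooth, rotation-invariant density supported in $1\le|\lambda|\le2$. Define

$$
\psi(z)=\mathbb E\log|1-\lambda z|=\mathbb E\log^+|\lambda z|,
$$

where the equality is Jensen's formula. The function $\psi$ is smooth, nonnegative and subharmonic. It equals $\log|z|$ plus a constant for $|z|\ge1$, and

$$
\log|z|^2\le2\psi(z)\le\log(1+4|z|^2). \tag{4}
$$

Fix $T\ge1$ and $\gamma\in(0,1]$, and set

$$
B_T=\sum_{t=1}^{2T-1}v_t(0),\qquad
Q(\alpha)=\frac{\alpha^2}{\sqrt T}\sum_{t=T}^{2T-1}(t+1)^{\frac{\gamma-1}2}p_t(\alpha),\qquad
\Phi(\zeta)=\psi\big(Q(1/\zeta)\big).
$$

Then $\Phi$ is nonnegative and subharmonic on $\mathbb C\setminus\{0\}$. We write $dA$ for area measure.

**Lemma 1.** *For every scheme, $\frac2\pi\int_{\mathbb C}\Phi\,dA\le B_T+4$.*

**Lemma 2.** *There is a finite positive measure $\nu$ on $(0,a]$, depending only on $a$, such that for every nonconstant polynomial $Q$, the function $\Phi(\zeta)=\psi(Q(1/\zeta))$ satisfies*

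$$
R^*(a)\,\Phi(1)\le\frac1\pi\int_{\mathbb C}\Phi\,dA+\int\Phi(1/\alpha)\,d\nu(\alpha).
$$

**Proof of Theorem 3(ii).** We have $Q(0)=0$, and (3) gives $Q(1)^2\ge T(2T)^{\gamma-1}\ge T^\gamma/2$. The two lemmas and (4) therefore imply

$$
R^*(a)\log(T^\gamma/2)\le B_T+4+2\int\Phi(1/\alpha)\,d\nu(\alpha). \tag{5}
$$

By Cauchy–Schwarz, (3) and (4), for $\alpha\in(0,a]$,

$$
2\Phi(1/\alpha)\le\log\Big(1+4T^{\gamma-1}\sum_{t=T}^{2T-1}v_t(\alpha)\Big). \tag{6}
$$

Both inequalities hold for every scheme and involve only $w^1,\dots,w^{2T-1}$.

We may assume $R(w)<\infty$, so that $B_T\le(R(w)+o(1))\log T$. For each fixed $\alpha$, the hypothesis makes (6) bounded in $T$. Moreover, the sub-mean-value inequality on the unit disc around $1/\alpha$, together with Lemma 1, gives $2\Phi(1/\alpha)\le B_T+4=O(\log T)$ uniformly in $\alpha$. By dominated convergence, the integral in (5) is $o(\log T)$. Divide (5) by $\log T$ and let $T\to\infty$. ∎

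**Proof of Lemma 1.** Truncate $N$ to size $2T\times2T$, so that $\|N\|_F^2=B_T$. Let $D=\operatorname{diag}(t^{(\gamma-1)/2})$ and $\tilde N=DND^{-1}$. Since $N$ is lower triangular and $\gamma\le1$, we have $\|\tilde N\|_F^2\le B_T$.

Let $b_1$ be the first standard basis vector. Let $b$ be the unit vector equal to $T^{-1/2}$ on the last $T$ coordinates. For $t\ge1$ we have $[(I-\alpha N)^{-1}]_{t+1,1}=\alpha p_t(\alpha)$, and hence

$$
Q(\alpha)=\alpha\,b^\top(I-\alpha\tilde N)^{-1}b_1 .
$$

Let $\zeta_1,\dots,\zeta_{2T}$ be the eigenvalues of $\tilde N+\lambda b_1b^\top$. Since $\det(I-\tilde N/\zeta)=1$, the matrix determinant lemma gives

$$
1-\lambda Q(1/\zeta)=\prod_j(1-\zeta_j/\zeta).
$$

Schur's inequality bounds $\sum_j|\zeta_j|^2$ by the squared Frobenius norm. The first row of $\tilde N$ is zero, so

$$
\sum_j|\zeta_j|^2\le\|\tilde N\|_F^2+|\lambda|^2\le B_T+4.
$$

The mean of $\log|1-\zeta_j/\zeta|$ on the circle $|\zeta|=r$ is $\log^+(|\zeta_j|/r)$. For $L^2\ge B_T+4$, integration in polar coordinates gives

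$$
\int_{|\zeta|<L}\log|1-\lambda Q(1/\zeta)|\,dA=\frac\pi2\sum_j|\zeta_j|^2\le\frac\pi2(B_T+4).
$$

The integral of the absolute value is bounded uniformly in $\lambda$, so we may average over $\lambda$ inside the integral. This replaces the integrand by $\Phi\ge0$. Now let $L\to\infty$. ∎

Lemma 2 is proved in Appendix A.2, using the same conformal map that produces the schemes in part (i).

## 3 Arbitrary Estimators

Synthetic content need not be equally common in all parts of a corpus. We model this by letting the contamination rate depend on direction, and we remove all restrictions on the learner.

### 3.1 Setup

Let the $U_t$ be independent $\mathcal N(0,I_d)$ vectors, and let $A$ be an unknown symmetric matrix with $0\preceq A\preceq aI$. The data are

$$
X_1=\mu+U_1,\qquad X_t=AY_{t-1}+(I-A)\mu+U_t\quad(t\ge2).
$$

An *estimator* specifies, for every $d$ and $t$, an output $Y_t$ that is a measurable function of $X_1,\dots,X_t$ and an independent random seed.

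Let $M_t=\mathbb E[(Y_t-\mu)(Y_t-\mu)^\top]$. Let $\mathcal R_t$ be the supremum of $\operatorname{tr}(M_t)/d$ over $d$ and $\mu$ when $A=0$. The estimator's *price* is $\limsup_t t\,\mathcal R_t$. It *tolerates* $a$ if there is a constant $C$ such that $M_t\preceq(C/t)I$ for all $t,d,\mu$ and $A$. The use of the Loewner order, with $C$ independent of $d$, is essential to our argument.

### 3.2 Reduction to Weighting Schemes

**Theorem 4.** *For $a\in(1/2,1)$, the infimum of the prices of estimators that tolerate $a$ is $R^*(a)$.*

*More generally, let $\gamma\in(0,1]$. Suppose that $M_t\preceq Ct^{-\gamma}I$ for all $t,d,\mu$ and all $0\preceq A\preceq aI$ of rank at most one. Then the price is at least $\gamma R^*(a)$.*

The idea is to contaminate a single random direction. Along that direction, any estimator behaves in high dimension like a random weighting scheme with extra noise.

**Lemma 3.** *Fix $n$ and an estimator with $\mathcal R_1,\dots,\mathcal R_n<\infty$. There is a random scheme $(w^1,\dots,w^n)$ such that, for all $t\le n$ and $\alpha\in[0,a]$,*

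$$
\mathbb E\,v_t(0)\le\mathcal R_t,\qquad
\mathbb E\,v_t(\alpha)\le\sup_{d,\ \mu,\ \|u\|=1}\mathbb E_{A=\alpha uu^\top}\langle u,Y_t-\mu\rangle^2 .
$$

**Proof of Theorem 4.** For the upper bound, use a scheme from Theorem 3(i). In an eigenbasis of $A$, the coordinates are independent scalar processes of the form (2). Thus $M_t$ has eigenvalues $v_t(\alpha_j)$, where the $\alpha_j\in[0,a]$ are the eigenvalues of $A$.

For the lower bound, the hypothesis at $A=0$ makes every $\mathcal R_t$ finite. Apply Lemma 3 with $n=2T-1$, and apply (5) and (6) to the resulting scheme. Taking expectations and using concavity of the logarithm gives

$$
R^*(a)\log(T^\gamma/2)\le\sum_{t<2T}\mathcal R_t+4+\nu((0,a])\log(1+4C).
$$

Divide by $\log T$ and let $T\to\infty$. ∎

**Proof of Lemma 3.** In dimension $d$, draw $\mu\sim\mathcal N(0,dI_d)$ and run the estimator on clean data. Independently, draw a uniform unit vector $u$. Put

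$$
e_t=Y_t-\mu,\qquad\xi_t=\langle u,X_t-\mu\rangle,\qquad\eta_t=\langle u,e_t\rangle .
$$

Let $G_d$ be $1/d$ times the Gram matrix of $U_1,\dots,U_n,e_1,\dots,e_n$. Its expected trace is bounded, so along a subsequence $G_d$ converges in law to a random matrix $G$.

Write $u=\mathbf g/\|\mathbf g\|$ with $\mathbf g$ standard Gaussian. Given the run, the inner products of $\mathbf g/\sqrt d$ with the $2n$ vectors have law $\mathcal N(0,G_d)$. Also $\|\mathbf g\|/\sqrt d\to1$ in probability. Hence $(G_d,\xi,\eta)$ converges in law to a limit in which $(\xi,\eta)$ is $\mathcal N(0,G)$ given $G$.

*The limit defines a scheme.* The block of $G$ belonging to the $U_s$ is the identity, by the law of large numbers. Let $w^t_s$ be the entry of $G$ belonging to $(e_t,U_s)$. If $s>t$, then $U_s$ is independent of $e_t$, so $\mathbb E(\langle e_t,U_s\rangle/d)^2\le\mathcal R_t/d$. Thus $w^t_s=0$.

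To see that the weights sum to $1$, let $t'=t+1/d$ and let $\hat\mu=\sum_{s\le t}X_s/t'$ be the posterior mean. The vector $\Delta=\hat\mu-\mu$ is $\mathcal N(0,I_d/t')$ and is independent of $Y_t-\hat\mu$. In particular, $\mathbb E\|Y_t-\hat\mu\|^2\le\mathbb E\|e_t\|^2\le d\,\mathcal R_t$. Since $\sum_{s\le t}U_s=t'\Delta+\mu/d$,

$$
\frac1d\sum_{s\le t}\langle e_t,U_s\rangle=\frac{t'\|\Delta\|^2}{d}+\frac{t'\langle Y_t-\hat\mu,\Delta\rangle}{d}+\frac{\langle e_t,\mu\rangle}{d^2}.
$$

The first term tends to $1$ in probability. The second has second moment at most $t'\mathcal R_t/d$. The third has absolute mean at most $\sqrt{\mathcal R_t/d}$. Therefore $\sum_sw^t_s=1$ almost surely.

*Clean risk.* In the limit, Gaussian regression given $G$ yields

$$
\eta_t=\sum_{s\le t}w^t_s\xi_s+\varepsilon_t, \tag{7}
$$

where $\xi$ is standard Gaussian and independent of $(G,\varepsilon)$. Thus $\|w^t\|^2$ is at most the diagonal entry of $G$ belonging to $e_t$. By Fatou's lemma, this entry has mean at most $\mathcal R_t$.

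*Contaminated risk.* For fixed $\mu$, $u$ and seed, the likelihood ratio of the data under $A=\alpha uu^\top$ against $A=0$ is

$$
\Lambda=\exp\sum_{s=2}^n\Big(\alpha\eta_{s-1}\xi_s-\tfrac12\alpha^2\eta_{s-1}^2\Big).
$$

In every dimension, $\mathbb E[\Lambda\eta_t^2]$ is therefore at most the supremum in the lemma. The same bound holds in the limit, because $\Lambda\eta_t^2$ is a nonnegative continuous function of $(\xi,\eta)$.

In the limit, condition on $(w,\varepsilon)$. Reweighting by $\Lambda$ produces the process given by (7) and $\xi_s=\alpha\eta_{s-1}+U'_s$, with $\eta_0=0$ and independent standard Gaussians $U'_s$. This is (2) with deterministic offsets, so $\eta_t$ has variance $v_t(\alpha)$. Hence $\mathbb E[\Lambda\eta_t^2]\ge\mathbb E\,v_t(\alpha)$. ∎

## 4 Conclusion

No weighting scheme that is asymptotically efficient on clean data improves on ERM's rate exponent above $\alpha=1/2$. Moving the transition to $a$ costs a factor $R^*(a)$, or $R^+(a)$ with nonnegative weights. Under direction-dependent contamination, no estimator with dimension-free guarantees pays less than $R^*(a)$.

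We do not know the exact price of a slower rate $t^{-\gamma}$, for which we prove only the lower bound $\gamma R^*(a)$. It would also be useful to find the smallest dimension, as a function of the horizon, at which nonlinear estimators lose their advantage.

## A Proofs for Signed Weights

### A.1 The Extremal Map

Fix $\theta\in(0,\pi)$, with $a$ and $R^*$ as in (1). Let $c=\tan(\theta/2)$ and $\mathbb H=\{\operatorname{Re}z>0\}$. Define

$$
g(\omega)=\frac{\omega^2-1}{\omega(\omega^2+c^2)},\qquad
f(z)=\frac2\pi\int_1^\infty\frac{\omega\,g(\omega)}{\omega^2+z^2}\,d\omega .
$$

The function $f$ is even and holomorphic off the rays $\{i\omega:|\omega|\ge1\}$. On these rays we use its boundary values from $\mathbb H$. Partial fractions give

$$
f(z)=\frac2\pi\,\frac{h(z)-h(c)}{z^2-c^2},\qquad h(z)=(z+1/z)\arctan z . \tag{8}
$$

**Lemma 4.**

*(a) $f$ is injective on $\mathbb H$, and its real values there lie in $(0,f(0))$.*

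*(b) For $|\omega|\le1$, $f(i\omega)$ is positive and increasing in $|\omega|$. For $|\omega|\ge1$, $\operatorname{Im}f(i\omega)=-g(\omega)$.*

*(c) $f$ is continuous and nonzero on $\overline{\mathbb H}$. It continues analytically across the imaginary axis except at $\pm i$, where $f'(z)=O(\log(1/|z\mp i|))$. For large $z\in\overline{\mathbb H}$, it is a convergent power series in $1/z$ with leading term $1/z$.*

*(d) We have $f(c)/f(0)=a$ and*

$$
R^*=\frac{(1+c^2)f(c)-f(0)}{2c^3f(c)^2}=-\frac{(1+c^2)f'(c)}{c^2f(c)^2}. \tag{9}
$$

*The map $\theta\mapsto a$ is a decreasing bijection from $(0,\pi)$ to $(1/2,1)$.*

**Proof.** (a) The integral shows that $f$ is positive and strictly decreasing on $[0,\infty)$, and that $\operatorname{Im}f(z)$ and $\operatorname{Im}z$ have opposite signs on $\mathbb H$. By symmetry, it remains to prove injectivity on the open first quadrant.

Write $f(z)=F(z^2)$, where $F(\xi)=\frac1\pi\int_1^\infty\frac{\sigma(y)}{y+\xi}\,dy$ and $\sigma(y)=g(\sqrt y)$. The derivative $\sigma'(y)$ has the sign of $-y^2+(c^2+3)y+c^2$. It therefore changes sign once, from positive to negative, at some $y_0>1$. Since $\sigma(1)=\sigma(\infty)=0$, integration by parts gives

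$$
(\xi+y_0)F'(\xi)=\frac1\pi\int_1^\infty\frac{\sigma'(y)(y-y_0)}{y+\xi}\,dy .
$$

This has positive imaginary part when $\operatorname{Im}\xi>0$. It is also the derivative of $F$ in the coordinate $\log(\xi+y_0)$, which ranges over a convex strip. Integrating along segments in the strip shows that $F$ is injective on the upper half-plane. (This is the Noshiro–Warschawski argument.)

(b) The first claim is immediate from the integral. The second follows from (8), since the boundary value of $\arctan z$ at $i\omega$ has real part $\pi/2$ for $|\omega|>1$.

(c) The regularity follows from (8). At $\pm i$, the logarithmic singularity of $\arctan z$ is multiplied by a simple zero. At infinity, use $\arctan z=\pi/2-\arctan(1/z)$. Parts (a) and (b) rule out zeros.

(d) From (8),

$$
f(0)=\frac{2(h(c)-1)}{\pi c^2},\qquad f(c)=\frac{h'(c)}{\pi c},\qquad f'(c)=\frac{ch''(c)-h'(c)}{2\pi c^2}.
$$

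Direct differentiation gives $h'(c)=(1-c^{-2})\arctan c+1/c$ and $h''(c)=\pi f(0)/(1+c^2)$. Thus $-2cf'(c)=f(c)-f(0)/(1+c^2)$, so the two fractions in (9) agree. With $\kappa=(1+c^2)/(\pi c^3)$, we also obtain

$$
f(0)=\kappa(\theta-\sin\theta),\qquad f(c)=\tfrac\kappa2(\sin\theta-\theta\cos\theta).
$$

Substituting these values and $1+c^2=2/(1+\cos\theta)$ gives the formulas in (1).

Finally, the substitution $\omega=c/y$ shows that $f(c)/f(0)$ is the mean of $1/(1+y^2)$ under the density on $y>0$ proportional to $(c^2-y^2)_+/(1+y^2)$. These densities increase with $c$ in the likelihood-ratio order, so the mean strictly decreases. By (1), its limits are $1$ and $1/2$. ∎

### A.2 Proof of Lemma 2

We construct a nonnegative function $V$ on $\mathbb H$ with Laplacian $|f'|^2$ away from a logarithmic pole at $c$. The lemma then follows from Green's identity.

*Construction.* Let

$$
r(z)=\frac{1+z^2}{z(z^2-c^2)},\qquad m=-\frac{(1+c^2)f'(c)}{2c^2}=\tfrac12R^*f(c)^2>0 .
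$$

Because $f$ is even, $rf'$ is holomorphic at $0$. Its only pole in $\mathbb H$ is at $c$, with real residue $-m$. Therefore

$$
K(z)=\operatorname{Re}\int_0^zrf',\qquad V=K+\tfrac12(\operatorname{Im}f)^2
$$

are single-valued and continuous on $\overline{\mathbb H}\setminus\{c\}$. Near $c$, $V$ equals $-m\log|z-c|$ plus a smooth function. Elsewhere in $\mathbb H$, writing $z=x+i\omega$,

$$
\Delta V=|f'|^2,\qquad V_x-iV_\omega=(r-i\operatorname{Im}f)\,f'. \tag{10}
$$

*Boundary values.* We have $r(i\omega)=-ig(\omega)$. By Lemma 4(b), $\nabla V(i\omega)=0$ for $|\omega|>1$. For $|\omega|<1$, equation (10) gives $V_\omega=0$ and

$$
V_x(i\omega)=\rho(\omega):=-g(\omega)\frac{d}{d\omega}f(i\omega)\ge0 .
$$

The function $\rho$ is bounded, by Lemma 4(c) and $f'(0)=0$. Since $V(0)=0$, $V$ vanishes on the whole imaginary axis. At infinity, (10) gives $\nabla V=O(|z|^{-3})$. Integrating along circular arcs from the axis gives $V=O(|z|^{-2})$.

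*Positivity.* Consider

$$
Z=2K-\operatorname{Re}\big[(f-f(c))\,r\big]=2V-\operatorname{Re}\big[(f-f(c))(r-i\operatorname{Im}f)\big]. \tag{11}
$$

The first expression shows that $Z$ is harmonic on $\mathbb H\setminus\{c\}$ and tends to $+\infty$ at $c$. The second shows that $Z\to0$ at infinity and that $Z(i\omega)=0$ for $\omega\ne0$. Indeed, the bracket vanishes for $|\omega|\ge1$ and is purely imaginary for $0<|\omega|<1$. Near the origin,

$$
Z(z)=\frac{f(0)-f(c)}{c^2}\operatorname{Re}\frac1z+o(1),
$$

which has nonnegative lower limit in $\mathbb H$. The minimum principle gives $Z\ge0$.

If $V$ took a negative value, it would attain a negative minimum in $\mathbb H\setminus\{c\}$. There $\nabla V=0$, and $f'\ne0$ by injectivity. Then (10) and (11) would give $2V=Z\ge0$, a contradiction. Hence $V\ge0$.

*Green's identity.* Put $\tilde\Phi(z)=\Phi(f(z)/f(c))$, which is subharmonic on $\mathbb H$. By Lemma 4(c), it is continuous on $\overline{\mathbb H}$ and smooth except at $\pm i$, where its gradient grows at most logarithmically. For large $z$, it equals $\log|Q(f(c)/f(z))|$ plus a constant. Thus $\tilde\Phi=O(\log|z|)$ and $\nabla\tilde\Phi=O(1/|z|)$.

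On the domain $\{z\in\mathbb H:|z|<L,\ |z-c|>\delta,\ |z\pm i|>\delta\}$, with outward normal $n$, we have $V\Delta\tilde\Phi\ge0$ and therefore

$$
\oint\big(\tilde\Phi\,\partial_nV-V\partial_n\tilde\Phi\big)
=\int\big(\tilde\Phi\,\Delta V-V\Delta\tilde\Phi\big)\,dA
\le\int_{\mathbb H}\tilde\Phi\,|f'|^2\,dA .
$$

Since $f$ is injective and $\Phi\ge0$, the right side is at most $f(c)^2\int_{\mathbb C}\Phi\,dA$.

Let $\delta\to0$ and $L\to\infty$. The contributions of the large arc and of the arcs around $\pm i$ tend to $0$. The circle around $c$ contributes $2\pi m\,\tilde\Phi(c)=\pi R^*f(c)^2\Phi(1)$. The axis contributes $-\int_{-1}^1\tilde\Phi(i\omega)\rho(\omega)\,d\omega$. Dividing by $\pi f(c)^2$ gives

$$
R^*\Phi(1)\le\frac1\pi\int_{\mathbb C}\Phi\,dA+\int_{-1}^1\Phi\Big(\frac{f(i\omega)}{f(c)}\Big)\frac{\rho(\omega)}{\pi f(c)^2}\,d\omega .
$$

Let $\nu$ be the image of $\rho(\omega)\,d\omega/(\pi f(c)^2)$ on $[-1,1]$ under $\omega\mapsto f(c)/f(i\omega)$. By Lemma 4(b) and (d), this is a finite measure on $(0,a]$. ∎

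### A.3 Constructing the Schemes

We build weights from a kernel in logarithmic time. Write $\hat k(z)=\int_0^\infty k(\tau)\exp(-z\tau)\,d\tau$, and extend kernels by zero to $\tau<0$.

We use the Paley–Wiener theorem (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 4.1). It states that if $k\in L^1(0,\infty)$ and $\hat k\ne1$ on $\overline{\mathbb H}$, then $\delta_0-k$ is invertible in the convolution algebra $\mathbb C\delta_0+L^1(0,\infty)$.

**Lemma 5.** *Let $k\in L^1\cap L^2(0,\infty)$ be real, with $\hat k(1/2)=1$. Suppose $\alpha\hat k(z)\ne1$ for all $z\in\overline{\mathbb H}$ and $\alpha\in[0,a]$. Define*

$$
\varphi(y)=y^{-1/2}k(\log(1/y)),\qquad w^t_s=\int_{(s-1)/t}^{s/t}\varphi(y)\,dy .
$$

*Then $w$ is a scheme that tolerates $a$, and $v_t(0)\le\|k\|_2^2/t$ for all $t$.*

**Proof.** A change of variables gives $\int_0^1\varphi=\hat k(1/2)=1$ and $\int_0^1\varphi^2=\|k\|_2^2$. So the weights sum to $1$, and Cauchy–Schwarz gives the bound on $v_t(0)$.

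For tolerance, take scalar noise of unit variance. Let $\|\cdot\|$ denote the $L^2$ norm of a random variable, so that $v_t(\alpha)=\|e_t\|^2$. Define

$$
\bar e(\tau)=\exp(\tau/2)\,e_{\lfloor\exp\tau\rfloor},\qquad M(\tau)=\sup_{\tau'\le\tau}\|\bar e(\tau')\|<\infty .
$$

Note that $\bar e(\tau)=0$ for $\tau<0$. The same change of variables gives

$$
\sum_sw^t_se_{s-1}=\int_0^1\varphi(y)\,e_{\lfloor ty\rfloor}\,dy=t^{-1/2}(k*\bar e)(\log t).
$$

For $\tau\ge0$, put $t=\lfloor\exp\tau\rfloor$ and $\delta=\tau-\log t$. By (2),

$$
\bar e(\tau)=\exp(\tau/2)\sum_sw^t_sU_s+\alpha\exp(\delta/2)\,(k*\bar e)(\tau-\delta).
$$

Thus $\bar e=\alpha k*\bar e+b$, where

$$
\|b(\tau)\|\le\sqrt2\,\|k\|_2+\epsilon(\tau)M(\tau),\qquad
\epsilon(\tau)=\big\|\exp(\delta/2)\,k(\cdot-\delta)-k\big\|_1 .
$$

As $\tau\to\infty$ we have $\delta\to0$, so $\epsilon(\tau)\to0$ by continuity of translation in $L^1$.

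By Paley–Wiener, $\delta_0-\alpha k$ is invertible for each $\alpha\in[0,a]$. Inversion is continuous, so the inverses have norm at most some $C$. Hence $M(\tau)\le C\sup_{\tau'\le\tau}\|b(\tau')\|$.

Choose $\tau_0$ beyond which $C\epsilon\le1/2$. On $[0,\tau_0]$ only finitely many rounds are involved, so $\|b\|$ is bounded there uniformly in $\alpha$. It follows that $M(\tau)\le C'+M(\tau)/2$, with $C'$ independent of $\tau$ and $\alpha$. Therefore $t\,v_t(\alpha)\le M(\log t)^2\le4C'^2$. ∎

**Proof of Theorem 3(i).** Let $k_0(\tau)=\frac2\pi\int_1^\infty g(\omega)\sin(\omega\tau)\,d\omega$, understood as an $L^2$ sine transform. Parseval's identity gives $\hat k_0=f$ on $\mathbb H$. Using $c^2g(\omega)=(1+c^2)\frac{\omega}{\omega^2+c^2}-\frac1\omega$ and (9), it also gives

$$
\|k_0\|_2^2=\frac2\pi\int_1^\infty g^2=\frac{(1+c^2)f(c)-f(0)}{c^2}=2c\,f(c)^2R^* .
$$

For $0<\varepsilon<c$, set $\ell=2(c-\varepsilon)$ and

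$$
k(\tau)=\frac{\exp(-\varepsilon\tau/\ell)\,k_0(\tau/\ell)}{\ell f(c)} .
$$

Then $k\in L^1\cap L^2$ and $\hat k(z)=f(\ell z+\varepsilon)/f(c)$, so $\hat k(1/2)=1$. By Lemma 4(a), every real value of $\hat k$ on $\overline{\mathbb H}$ is below $f(0)/f(c)=1/a$. Hence Lemma 5 applies. Finally, $\|k\|_2^2\le R^*c/(c-\varepsilon)$, which is at most $R$ for small $\varepsilon$. ∎

## B Proofs for Efficient and Nonnegative Schemes

### B.1 Proof of Theorem 1

Fix $0<\varepsilon<\alpha-1/2$, and choose $K\ge1$ with $1+4/K^2\le2(\alpha-\varepsilon)$. Since $R(w)=1$, there is a $t_0$ such that

$$
\sum_{s\le t}(w^t_s-1/t)^2=v_t(0)-\frac1t\le\frac{\varepsilon^2}{K^2t}\qquad(t\ge t_0).
$$

Run (2) with the deterministic scalar input $U_1=1$, $U_s=1-\alpha$ for $2\le s\le t_0$, and $U_s=0$ afterwards. Then $x_1=\dots=x_{t_0}=1$. Put $S_t=\sum_{s\le t}x_s$ and $E_t=\sum_{s\le t}x_s^2$.

We claim that $S_t>0$ and $tE_t\le K^2S_t^2$ for all $t\ge t_0$. This holds at $t_0$. If it holds at $t$, Cauchy–Schwarz gives $|e_t-S_t/t|\le\varepsilon S_t/t$. Hence

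$$
(\alpha-\varepsilon)S_t/t\le x_{t+1}\le2S_t/t .
$$

Thus $S_{t+1}\ge(1+\frac{\alpha-\varepsilon}t)S_t$. By the arithmetic–geometric mean inequality,

$$
(t+1)E_{t+1}\le K^2S_t^2\Big(1+\frac1t\Big)\Big(1+\frac4{K^2t}\Big)\le K^2S_t^2\Big(1+\frac{\alpha-\varepsilon}t\Big)^2\le K^2S_{t+1}^2 .
$$

This proves the claim. It also gives $S_t=\Omega(t^{\alpha-\varepsilon})$, and so $e_t=\Omega(t^{\alpha-1-\varepsilon})$.

By the definition of $v_t$ and Cauchy–Schwarz, $e_t^2\le v_t(\alpha)\sum_sU_s^2\le t_0v_t(\alpha)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### B.2 Proof of Theorem 2

The equation for $q$ can be written as

$$
\frac1a=\sum_{j\ge0}\frac{2(1-q)^j}{(j+1)(j+2)} .
$$

So $q\mapsto a$ is an increasing continuous bijection from $(0,1)$ to $(1/2,1)$. The series also gives $R^+(a)\sim2/(9(1-a))$ as $a\to1$.

On $(0,1]$, define

$$
\chi(y)=\min\{y^{-1/2},1/q\},\qquad\varphi(y)=\frac{1-q\chi(y)}{(1-q)^2}\ge0 .
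$$

Direct integration gives

$$
\int_0^1\varphi=1,\qquad\int_0^1\varphi(y)\,y^{-1/2}\,dy=\frac1a,\qquad\int_0^1\varphi^2=R^+(a).
$$

*Upper bound.* The kernel corresponding to $\varphi$ in Lemma 5 is nonnegative, bounded and compactly supported. It satisfies $|\hat k|\le\hat k(0)=1/a$ on $\overline{\mathbb H}$. The resulting nonnegative scheme therefore tolerates every value below $a$ and has price at most $R^+(a)$. Apply this construction with $a'>a$ in place of $a$, and let $a'\downarrow a$.

*Lower bound.* Suppose $w$ is nonnegative and $R(w)<R^+(a)$. Let $\varphi_t$ be the probability density equal to $t\,w^t_s$ on $((s-1)/t,s/t]$. By Cauchy–Schwarz,

$$
\frac{1-q\int\varphi_t\chi}{(1-q)^2}=\int\varphi_t\varphi\le\sqrt{t\,v_t(0)\,R^+(a)} .
$$

Hence $\liminf_t\int\varphi_t\chi>1/a$. Since $\chi$ is Lipschitz, also $\liminf_t\sum_sw^t_s\chi(s/t)>1/a$.

For $\gamma\in(0,1)$ we have $y^{-\gamma/2}\ge\chi(y)^\gamma\ge q^{1-\gamma}\chi(y)$. Taking $\gamma$ close enough to $1$, we obtain a $t_0$ such that

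$$
a\sum_{s\le t}w^t_s\,s^{-\gamma/2}\ge t^{-\gamma/2}\qquad(t\ge t_0).
$$

Run (2) with $\alpha=a$, $U_1=1$ and all other inputs zero. Then $x_{t+1}=a\sum_sw^t_sx_s=a\,p_t(a)$, and every $x_t$ is positive. Induction gives $x_t\ge C\,t^{-\gamma/2}$ for all $t$, where $C=\min_{s\le t_0}s^{\gamma/2}x_s>0$. By (3), $v_t(a)=\Omega(t^{-\gamma})$ with $\gamma<1$, so $w$ does not tolerate $a$. ∎
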